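# Beyond Tail-Index Matching: The Extremes Generated by α-Stable Score-Based Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based models driven by $\alpha$-stable noise are meant to generate extreme events, and the known criterion for success is that $\alpha$ equal the tail index $\nu$ of the data. We show that in dimension $d\ge2$ this criterion is neither sufficient nor necessary. When the extremes of the data lie along a cone of codimension $c>\nu-\alpha$, the exact-score dynamics, run to completion, generates tail index exactly $\alpha+\nu c/(c+\alpha)>\nu$ at every finite horizon. This applies already to independent Student coordinates. For $\nu=\alpha$ we compute the generated tail measure for an arbitrary spectral measure: its singular part is lost and its density is passed through an explicit saturating function. We then give a repair. After a small multiplicative perturbation of the data, a sampler with polynomially many steps and uniformly accurate learned denoisers approximates any index-matched target globally and at all tail levels at once. Its horizon is nearly linear in $d$, and a linear horizon is necessary.

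**Keywords.** Score-based generative models · α-stable Lévy processes · Multivariate extremes · Spectral measure · Intrinsic dimension

## 1. INTRODUCTION

Lipschitz transformations of Gaussian noise cannot have power-law tails (Jaini et al., 2020), and Brownian diffusion models underrepresent such tails in practice (Pandey et al., 2025). This is a main reason for driving generative models with isotropic $\alpha$-stable noise (Yoon et al., 2023; Shariatian et al., 2025; Popov et al., 2025).

Hammani and Boyer (2026) made this motivation precise for targets with an asymptotically *radial* density of tail index $\nu$. They prove that the early-stopped, exact-score dynamics produces extreme quantiles of the right order exactly when $\alpha=\nu$. They also prove a Wasserstein bound for the practical sampler, but it requires $\nu\ge1+\alpha$ and so excludes the matched case. They leave open the roles of anisotropy, multivariate dependence and learned scores. Other analyses of heavy-tailed targets concern initialization and estimation errors in global metrics (Fassina et al., 2026; Yu and Yu, 2026; Cherkaoui et al., 2026), which do not determine the tail.

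Radial tails are a special case. If the coordinates are independent, a large observation typically has only one large coordinate (Resnick, 2007). Factor models and data on subspaces also concentrate their extremes on a null set of directions. We find that this geometry changes the answer, because far from the origin the stable drift points almost radially inward. It can shorten a large jump, but cannot turn it toward the data.

**Contributions.**

- We determine the generated tail index when the extremes have codimension $c$ (Theorem 2). For independent Student coordinates with $\nu\ge\alpha$, it is correct if and only if $\nu\ge\alpha+d-1$. In particular, index matching fails in every dimension $d\ge2$.
- At $\nu=\alpha$, we find the generated tail measure in closed form (Theorem 5). We also prove a ceiling on generated tails that holds for every target and for discretized samplers with learned denoisers (Theorem 6).
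- We show that perturbing the data restores convergence in the bulk and the tails together, with polynomial complexity and no smoothness assumption on the target (Theorem 7). The horizon is optimal up to a logarithm of the dimension (Corollary 8).

All proofs are in the appendices.

## 2. α-STABLE DYNAMICS

### 2.1 Forward and backward dynamics

Fix $d\ge2$, $\alpha\in(1,2)$ and $\eta\ge0$. Let $L$ be the Lévy process in $\mathbb R^d$ with $\mathbb E e^{iy\cdot L_u}=e^{-u|y|^\alpha}$. Write $\varphi_u$ for the density of $L_u$ and $\Delta^{\alpha/2}$ for the generator. The Lévy measure and its density are both denoted by $\Lambda_\alpha$.

The scale-preserving process of Hammani and Boyer has signal scale $e^{-B(t)/\alpha}$, where $B$ is the integrated noise schedule. We divide by this scale and use the clock $u=e^{B(t)}-1$. The forward process becomes $X_0+L_u$, with $X_0\sim\pi$ and law $p_u=\pi*\varphi_u$. The horizon becomes $U=e^{B(T)}-1$, which we take to be at least $1$, and the stable reference law becomes $\varphi_{U+1}$.

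The denoiser and the fractional score are
$$m_u(x)=\mathbb E[X_0\mid X_0+L_u=x],\qquad S_u(x)=\frac{m_u(x)-x}{\alpha u}.$$
With $L'$ an independent copy of $L$, the backward dynamics of Popov et al. (2025) reads
$$Y_u=Y_U+(1+\eta)\int_u^U S_t(Y_t)\,dt+\eta^{1/\alpha}L'_{U-u}.\tag{2.1}$$

**Proposition 1 (Well-posedness and comparison).** *For every probability measure $\pi$, equation (2.1) has a unique strong solution on $(0,U]$. If $Y_U$ has a density, then $Y_0=\lim_{u\downarrow0}Y_u$ exists almost surely. The transition kernel from $U$ to $u$ maps $p_U$ to $p_u$, where $p_0=\pi$. Moreover $\varphi_{U+1}\le Mp_U$, with $M$ independent of $U\ge1$.*

We write $\mu_u$ for the law of $Y_u$ when $Y_U\sim\varphi_{U+1}$. Thus $\mu_u\le Mp_u$. The output is $\mu_0$, or $\mu_\varepsilon$ under early stopping.

### 2.2 The practical sampler

Let $0<\varepsilon<U$, $H=\log(U/\varepsilon)$, $h=H/N$ and $u_k=Ue^{-kh}$. Replace $m_{u_k}$ by a learned map $\hat m_k$, freeze its value over a step, and integrate the rest of (2.1) exactly. This gives
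$$\bar Y_{k+1}=(1-\theta)\bar Y_k+\theta\,\hat m_k(\bar Y_k)+w_k^{1/\alpha}Z_k,\qquad \bar Y_0\sim\varphi_{U+1},\tag{2.2}$$
where the $Z_k\sim\varphi_1$ are independent, $\theta=1-e^{-(1+\eta)h/\alpha}$ and $w_k=u_{k+1}(1-e^{-\eta h})$. These coefficients satisfy
$$(1-\theta)^\alpha u_k+w_k=u_{k+1},\qquad \sum_kw_k\le\eta U,\qquad N\theta\le(1+\eta)H.\tag{2.3}$$
The law of $\bar Y_N$ is denoted by $\hat\pi_N$.

### 2.3 Tail notation

Let $e_x=x/|x|$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. Let $\omega$ be the uniform probability on $\mathbb S^{d-1}$. For $F\subset\mathbb S^{d-1}$, let $F^\delta$ be its closed geodesic $\delta$-neighborhood, and set
$$\mathsf C(r,F)=\{x:|x|>r,\ e_x\in F\}.$$
Then $\Lambda_\alpha(\mathsf C(r,F))=C_{d,\alpha}r^{-\alpha}\omega(F)$.

A law $\mu$ has *tail measure* $\Lambda$ if $\mu(|x|>r)=O(r^{-\alpha})$ and $r^\alpha\mu(r\,\cdot)\to\Lambda$ vaguely on $\mathbb R^d\setminus\{0\}$. The angular part of $\Lambda$ is the *spectral measure*.

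## 3. TARGETS WITH LOW-DIMENSIONAL EXTREMES

### 3.1 The generated tail index

**Assumption 1 (Extremes of codimension $c$).** There are a closed set $\Sigma\subset\mathbb S^{d-1}$ and constants $c\in(0,d-1]$, $\nu>1$, $K\ge1$ such that, whenever $0<\delta\le1$ and $\delta r\ge1$:

- (a) $K^{-1}\delta^c\le\omega(\Sigma^\delta)\le K\delta^c$;
- (b) $\pi(|x|>r)\le Kr^{-\nu}$ and $\pi(|x|>r,\ e_x\notin\Sigma^\delta)\le Kr^{-\nu}(\delta r)^{-\alpha}$;
- (c) $\pi(B(re,\delta r))\ge K^{-1}r^{-\nu}\delta^{d-c}$ for every $e\in\Sigma$.

Such a target has tail index $\nu$. Two basic examples are the following.

- *Subspace data.* A density comparable to $\langle x\rangle^{-k-\nu}$ on a subspace of dimension $1\le k<d$ satisfies the assumption with $c=d-k$.
- *Independent coordinates.* A product of Student-$t_\nu$ laws with $\nu\ge\alpha$ satisfies it with $\Sigma$ the set of signed coordinate directions and $c=d-1$. The second event in (b) requires one coordinate at least of order $r$ and another at least of order $\delta r$. For (c), inscribe a cube in the ball. This target has a smooth, positive density.

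**Theorem 2 (Generated tail index).** *Let Assumption 1 hold with $\nu<\alpha+c$, and set*
$$\nu_\star=\alpha+\frac{\nu c}{c+\alpha}>\nu.$$
*There is $C$, independent of $U$ and $r$, such that*
$$C^{-1}Ur^{-\nu_\star}\le\mu_0(|x|>r)\le CUr^{-\nu_\star}\qquad\text{for all }r\ge U^{1/(\nu_\star-\nu)}.\tag{3.1}$$

The index depends on neither $\eta$ nor the horizon. For two independent Student-$t_{3/2}$ coordinates and matched noise $\alpha=3/2$, it equals $2.1$. The data have infinite variance and the output has finite variance.

As the codimension grows, $\nu_\star$ tends to $\nu+\alpha$. To reproduce the mass beyond radius $r$, the initial noise scale $U^{1/\alpha}$ must be at least of order $r^{1-\nu/(c+\alpha)}$. For large $c$ this is almost $r$ itself.

The upper bound comes from an estimate that needs no geometric assumption.

**Proposition 3 (Cone bound).** *Suppose $\pi(|x|>r)\le Kr^{-\nu}$ for all $r>0$, with $\nu>1$. For every closed $F$, every $u\in[0,U]$ and every $\delta\in(0,1]$ with $\delta r\ge U^{1/\alpha}$,*
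$$\mu_u(\mathsf C(r,F))\le CU\big(r^{-\alpha}\omega(F^\delta)+r^{-\nu}(\delta r)^{-\alpha}\big),\tag{3.2}$$
*where $C$ depends only on $(d,\alpha,\eta,\nu,K)$.*

The first term counts noise that lands in the widened cone. The second counts extreme data displaced by a distance $\delta r$. For $F=\Sigma$ they balance at $\delta^{c+\alpha}=r^{-\nu}$, which gives $\nu_\star$.

### 3.2 Dominated targets

**Proposition 4 (Uniform relative error).** *Suppose $\pi*\varphi_1\le D\varphi_2$ and $U\ge2$. Then, for every Borel set $A$,*
$$|\mu_0(A)-\pi(A)|\le C_\alpha Dd^{3/2}U^{-1/\alpha}\,\pi(A).$$
*The hypothesis holds for some $D$ whenever $\pi(B(x,1))=O(\langle x\rangle^{-d-\alpha})$.*

In both examples above, this applies when $\nu\ge\alpha+c$. For large $U$, their generated index is therefore $\max\{\nu,\ \alpha+\nu c/(c+\alpha)\}$.

The proposition also applies to the radial targets of Hammani and Boyer for every $\nu\ge\alpha$. The diverging quantile ratio that they obtain for $\alpha<\nu$ is thus caused by early stopping.

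## 4. THE GENERATED TAIL MEASURE

### 4.1 Index-matched targets

**Assumption 2 (General spectral measure).** We have $\pi(|x|>r)=O(r^{-\alpha})$, and $\pi=\pi'+\pi''$ is a sum of nonnegative measures such that, as $r\to\infty$:

- $r^\alpha\pi'(r\,\cdot)\to\lambda(e_x)\Lambda_\alpha(dx)$ in total variation outside every ball centered at $0$, for some $\lambda\in L^1(\omega)$;
- $r^\alpha\pi''(r\,\cdot)\to\Lambda_{\rm s}$ vaguely on $\mathbb R^d\setminus\{0\}$, where $\Lambda_{\rm s}$ is carried by the cone over an $\omega$-null set.

Every spectral measure is allowed: take a Pareto radius and an independent direction with any law. The radial case corresponds to constant $\lambda$ and $\pi''=0$. Independent Student-$t_\alpha$ coordinates correspond to $\pi'=0$.

**Theorem 5 (Exact tail measure).** *Under Assumption 2, for every $u\in[0,U]$, the law $\mu_u$ has tail measure $G_u(e_x)\Lambda_\alpha(dx)$, where*
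$$G_u=\lambda+u-(\lambda-1)\Big(\frac{\lambda+u}{\lambda+U}\Big)^{1+\eta}.\tag{4.1}$$
*As $U\to\infty$, $G_0\to\lambda$ in $L^1(\omega)$. Hence the target's tail measure is recovered in this limit if and only if $\Lambda_{\rm s}=0$.*

When the spectral measure is singular, $G_\varepsilon=\varepsilon+(\varepsilon/U)^{1+\eta}$. The early-stopped output then has the correct tail index and a finite, nonzero extreme-quantile ratio. Yet its tail measure is isotropic, and is the same as for the target $\delta_0$. These two radial diagnostics can therefore be passed by leftover noise alone.

### 4.2 A ceiling for learned samplers

As $\lambda\to\infty$, $G_0$ saturates at $1+(1+\eta)U$, the total amount of injected noise. The same ceiling holds for every target, and it survives discretization and learning.

**Theorem 6 (Tail ceiling).** *Let $\pi$ be any probability measure and let $\theta,\zeta\le1/2$. Suppose the maps $\hat m_k$ are measurable and locally bounded, with*
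$$\limsup_{|x|\to\infty}\frac{|\hat m_k(x)-m_{u_k}(x)|}{|x|}\le\zeta.$$
*Then, for every closed $F$,*
$$\limsup_{r\to\infty}r^\alpha\hat\pi_N(\mathsf C(r,F))\le e^{\alpha N\theta\zeta}\,\big(1+(1+\eta)U\big)\,C_{d,\alpha}\;\omega\big(F^{4N\theta\zeta}\big).$$

At fixed $U$ and $\varepsilon$, the tail mass generated along a closed null set of directions thus tends to zero as $\zeta\to0$, uniformly in $N$. More accurate training cannot remove the obstruction.

## 5. TAIL CONVERGENCE WITH LEARNED SCORES

We now spread the extremes over a small solid angle before training. Let $W$ be independent of $X_0$, with density proportional to $\langle w\rangle^{-d-4}$, and set
$$\tilde X_0=X_0+\frac{\kappa}{\sqrt d}\,\langle X_0\rangle\,W.\tag{5.1}$$
This is a perturbation of relative size $\kappa$, a form of variable-bandwidth kernel smoothing (Breiman et al., 1977). Write $\tilde\pi$, $\tilde p_u$ and $\tilde m_u$ for the corresponding law, forward marginals and denoisers.

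**Assumption 3 (Relative denoiser error).** Each $\hat m_k$ is $C^1$ and, for all $x$,
$$|\hat m_k(x)-\tilde m_{u_k}(x)|\le\zeta\,(1+u_k^{1/\alpha}+|x|),\qquad\|\nabla\hat m_k(x)-\nabla\tilde m_{u_k}(x)\|_{\rm op}\le\zeta.$$

The error may grow linearly, so its mean square may be infinite. Control of the Jacobian error, and the tracking of density ratios in our proof, follow the analysis of Gaussian deterministic samplers by Li et al. (2023).

**Theorem 7 (Global and tail convergence).** *There is $C_0=C_0(\alpha,\eta)$ with the following property. Let $\pi$ be any law with $\pi(|x|>r)\le r^{-\alpha}$ for all $r>0$, and let $\kappa,\xi\in(0,1/2)$. Choose*
$$\varepsilon=(\kappa/\sqrt d)^\alpha,\qquad U=\xi^{-\alpha}(C_0d/\kappa)^{\alpha d},$$
*so that $H=O(d\log(d/\kappa)+\log(1/\xi))$. Suppose Assumption 3 holds and*
$$N\ge\frac{C_0d^4H^2}{\kappa^2\xi},\qquad\zeta\le\frac{\kappa\xi}{C_0d^{3/2}H}.$$
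*Then*
$$e^{-\xi}\tilde p_\varepsilon\le\hat\pi_N\le e^{\xi}\tilde p_\varepsilon.\tag{5.2}$$
*Consequently, for every Borel set $A$ and every $s>0$, with $A_s$ the closed $s$-neighborhood of $A$,*
$$\hat\pi_N(A)\le e^\xi\big[\pi(A_s)+32(\kappa/s)^\alpha\big],\qquad\pi(A)\le e^\xi\,\hat\pi_N(A_s)+32(\kappa/s)^\alpha.\tag{5.3}$$
*Also $W_p(\hat\pi_N,\pi)\le C_{\alpha,p}(\kappa+\xi^{1/p})$ for $1\le p<\alpha$.*

Every target with tail $O(r^{-\alpha})$ meets the hypothesis after rescaling. Take $A=\mathsf C(r,F)$ and $s=\sqrt\kappa\,r$ in (5.3). The additive error is then $32\kappa^{\alpha/2}r^{-\alpha}$, *simultaneously for all $r$ and $F$*. For an index-matched target, one finite sampler therefore approximates the tail constant, the spectral measure and arbitrarily extreme quantiles. A finite Brownian sampler with Gaussian initialization and linearly growing denoisers cannot do this, since its output is sub-Gaussian.

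**Corollary 8 (A linear horizon is necessary).** *Run (2.2) under the hypotheses of Theorem 6, for any training law, with $4N\theta\zeta\le\kappa<1/2$. If $\limsup_r r^\alpha\hat\pi_N(\mathsf C(r,F))\ge1/2$ for a cap $F$ of radius $\kappa$, then*
$$B(T)=\log(1+U)\ge(d-1)\log\frac1{2\kappa}-\log(C_\eta d).$$

A Pareto target on a ray requires such a cap. No other preprocessing of the data can therefore shorten the horizon of Theorem 7, at fixed $\xi$, by more than a factor $O(\log d)$ when $\kappa\le1/4$.

## CONCLUSION

The tails generated by a stable model depend on the angular spread of the data's extremes as well as on the two indices. Index matching fails on singular spectral measures, and a small multiplicative perturbation repairs it.

Two limitations remain. Assumption 3 is uniform in space, and we do not show that training on finitely many samples achieves it. Also, (5.3) is a relative bound only for tails of order $r^{-\alpha}$. For lighter power laws, our relative guarantee is Proposition 4, which concerns the exact dynamics.

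# Appendix

## A. Proofs for Section 2: Stable Dynamics

We use the classical estimates (Blumenthal and Getoor, 1960)
$$\varphi_u(z)\asymp u\,(u^{1/\alpha}+|z|)^{-d-\alpha},\qquad\varphi_u(z)\sim u\Lambda_\alpha(z)\quad(|z|\to\infty),\tag{A.1}$$
whose constants depend on $d$ and $\alpha$. The next lemma tracks the dimension.

**Lemma 9 (Stable kernel).** *Put $\sigma=u^{1/\alpha}$ and $\langle z\rangle_\sigma=(\sigma^2+|z|^2)^{1/2}$. With $C$ depending only on $\alpha$:*

- *(i) $\mathbb P(|L_u|>r)\le4d^{\alpha/2}ur^{-\alpha}$;*
- *(ii) $\|(\sigma\partial_\sigma)^i\nabla^j\varphi_u(z)\|_{\rm op}\le Cd^{i+j}\langle z\rangle_\sigma^{-j}\varphi_u(z)$ for $i+j\le2$;*
- *(iii) if $\pi(|y|\le R)\ge1/2$, then $\mathbb E[|L_u|\mid X_0+L_u=x]\le C(\sigma+R+|x|)$.*

*Proof.* By scaling, take $u=1$. Write $L_1=\sqrt{2A}\,G$, with $G$ standard Gaussian and $A$ independent, $\mathbb Ee^{-tA}=e^{-t^{\alpha/2}}$. Then
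$$(1-e^{-1})\,\mathbb P(|L_1|>r)\le1-\mathbb Ee^{-|L_1|^2/r^2}\le\mathbb E(2|G|^2/r^2)^{\alpha/2}\le(2d)^{\alpha/2}r^{-\alpha},$$
which gives (i).

For an absolute constant $c_0$,
$$\varphi_1(z)=c_0^d\,\Phi_d(|z|),\qquad\Phi_d(r)=\mathbb E\big[A^{-d/2}e^{-r^2/(4A)}\big].\tag{A.2}$$
Put $q_d=\Phi_{d+2}/(2\Phi_d)$. Differentiation gives
$$\nabla\varphi_1=-q_d\,z\,\varphi_1,\qquad\nabla^2\varphi_1=(-q_dI+q_dq_{d+2}\,zz^\top)\,\varphi_1.$$
The function $q_d(r)$ is the mean of $1/(2A)$ under the tilted law in (A.2). It is therefore decreasing in $r$ and increasing in $d$. By Fourier inversion,
$$q_d(0)=\frac{\Gamma((d+2)/\alpha)}{d\,\Gamma(d/\alpha)}\le Cd.$$

The density $f$ of $A$ is smooth, positive and unimodal on $(0,\infty)$, vanishes at $0$, and satisfies $af'(a)/f(a)\to-1-\alpha/2$ at infinity (Zolotarev, 1986). Hence $a^Cf(a)$ is nondecreasing for some $C$. Substituting $a=r^2t$ in (A.2) shows that $r^{d-2+2C}\Phi_d(r)$ is nondecreasing, that is, $r^2q_d(r)\le d-2+2C$. Thus $q_d(r)\le Cd/(1+r^2)$. Together with $\sigma\partial_\sigma\varphi_u=-(d+z\cdot\nabla)\varphi_u$, this proves (ii).

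For (iii), let $s=|x|+R$, so that $p_1(x)\ge c_0^d\Phi_d(s)/2$. Since $q_d\ge q_1$, for $t\ge s$ we have
$$\frac{\Phi_d(t)}{\Phi_d(s)}\le\frac{\Phi_1(t)}{\Phi_1(s)}\le C\,\frac{1+s}{1+t}.$$
Hence $\{|L_1|\ge s\}$ contributes at most $2C(1+s)$ to the conditional mean. Its complement contributes at most $s$. ∎

**Proof of Proposition 1.** Define the flux
$$J_u=p_uS_u=-\frac1{\alpha u}\,\pi*(z\varphi_u).$$
On every interval $[\varepsilon,U]$, the score $S_u$ is locally Lipschitz and, by Lemma 9(iii), has linear growth, uniformly in $u$. Subtracting the additive noise gives strong existence and pathwise uniqueness.

By self-similarity, $\partial_up_u=\Delta^{\alpha/2}p_u=\operatorname{div}J_u$. So $(p_{U-t})_t$ solves the Fokker–Planck equation of (2.1).

As in Hammani and Boyer, we apply the superposition principle of Röckner et al. (2020). For additive stable noise and a Borel drift of linear growth, it states that every narrowly continuous probability solution of the Fokker–Planck equation is the marginal flow of a martingale solution. By uniqueness, $Y_U\sim p_U$ implies $Y_u\sim p_u$.

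Under this initialization,
$$\mathbb E\int_0^U|S_u(Y_u)|\,du\le\int_0^U\frac{\mathbb E|L_u|}{\alpha u}\,du<\infty.$$
Hence $Y_0$ exists and has law $\pi$. Since $p_U>0$, the limit exists from almost every starting point. Finally, choose $R$ with $\pi(|y|\le R)\ge1/2$. Then $p_U(x)\ge\frac12\min_{|y|\le R}\varphi_U(x-y)$, and (A.1) gives $M$. ∎

Let $v_u$ be the evolution under (2.1) of a nonnegative measure $v_U\le M'p_U$. Then $v_u\le M'p_u$. For $\chi\in C_b^2$ and $u\in[0,U]$, Itô's formula gives
$$v_u(\chi)=v_U(\chi)+\int_u^Uv_t\big((1+\eta)S_t\cdot\nabla\chi+\eta\Delta^{\alpha/2}\chi\big)\,dt.\tag{A.3}$$

## B. Proofs for Section 3: The Generated Tail Index

In B.1 and B.2, implicit constants depend only on $d,\alpha,\eta,\nu,K,c$.

### B.1 A two-sided estimate and proof of Proposition 3

Take $F\neq\emptyset$, $r$ and $\delta$ as in Proposition 3. Fix an integer $n\ge d+\nu+4$ and a maximal $\delta$-separated subset $\{e_j\}$ of $F$. Define
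$$\chi(x)=\psi(|x|/r)f(e_x),\qquad\psi(s)=\frac{s^n}{1+s^n},\qquad f(e)=\sum_j\Big(1+\frac{|e-e_j|^2}{\delta^2}\Big)^{-n}.$$
Separation gives $f\lesssim1$ and $\int f\,d\omega\lesssim\omega(F^\delta)$. Maximality gives $f\gtrsim1$ on $F^\delta$. The function $\chi$ belongs to $C_b^2$, and
$$\|\nabla^j\chi(x)\|\lesssim(\delta|x|)^{-j}\chi(x)\quad(j=1,2),\qquad|x\cdot\nabla\chi(x)|\le n\chi(x).\tag{B.1}$$
The radial derivative carries no factor $1/\delta$, which is essential below.

Polar coordinates and a dyadic decomposition give, respectively,
$$\int\chi(x)|x|^{-d-b}dx\lesssim r^{-b}\omega(F^\delta)\quad(1\le b\le4),\qquad\mathbb E\big[\psi(|X_0|/r)|X_0|^{-\alpha}\big]\lesssim r^{-\nu-\alpha}.\tag{B.2}$$
Set $\mathcal B=r^{-\alpha}\omega(F^\delta)+r^{-\nu}(\delta r)^{-\alpha}$.

**Lemma 10.** *If $0\le v_U\le M'p_U$, then for all $u\in[0,U]$,*
$$C^{-1}v_U(\chi)-CM'U\mathcal B\le v_u(\chi)\le Cv_U(\chi)+CM'U\mathcal B.$$

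*Proof.* Write $X=X_0+L_u$.

*Step 1 (drift).* We have
$$|S_u\cdot\nabla\chi|(x)\le u^{-1}\,\mathbb E\big[|L_u\cdot\nabla\chi(X)|\bigm|X=x\big].$$
Put $\tau=\delta u/(2U)\le1/2$ and split this expectation into three parts.

On $\{|L_u|\le\tau|X|\}$, (B.1) bounds the contribution by $C\chi(x)/U$. Its integral against $v_u$ is at most $Cv_u(\chi)/U$. For the other two parts we use $v_u\le M'p_u$.

On $\{\tau|X|<|L_u|\le|X|/2\}$ we have $|X|\asymp|X_0|$. Since $\mathbb E[|L_u|;|L_u|>t]\lesssim ut^{1-\alpha}$, the integrated contribution is at most a constant times
$$M'\,\mathbb E\Big[\frac{\psi(|X_0|/r)}{\delta|X_0|}(\tau|X_0|)^{1-\alpha}\Big]\lesssim M'(u/U)^{1-\alpha}\,r^{-\nu}(\delta r)^{-\alpha}.$$

On $\{|L_u|>|X|/2\}$, write $X=x$ and $X_0=y$. Then $\varphi_u(x-y)\lesssim u|x|^{-d-\alpha}$, and (B.1) gives
$$|(x-y)\cdot\nabla\chi(x)|\lesssim\chi(x)\Big(1+\frac{|y|}{\delta|x|}\Big).$$
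Since $\mathbb E|X_0|\lesssim1$ and $\delta r\ge1$, (B.2) bounds the integrated contribution by $CM'r^{-\alpha}\omega(F^\delta)$.

*Step 2 (jumps).* By (B.1), $\chi(x+z)\asymp\chi(x)$ for $|z|\le\delta|x|/2$. We apply Taylor's formula to these jumps. The remaining jumps with $|z|>|x+z|/2$ contribute at most $C\int\chi(x')|x'|^{-d-\alpha}dx'$ to $\int\chi(x+z)\Lambda_\alpha(dz)$. Therefore
$$|\Delta^{\alpha/2}\chi(x)|\lesssim g(x)+r^{-\alpha}\omega(F^\delta),$$
where
$$g(x)=\frac{\chi(x)}{(\delta|x|)^{\alpha}}+\int_{\delta|x|/2<|z|\le|x+z|/2}\chi(x+z)\,\Lambda_\alpha(dz).$$
In the last integral $|x+z|\asymp|x|$. This gives a pointwise bound and, by Fubini and (B.2), an integrated one:
$$g(x)\lesssim\psi(|x|/r)(\delta|x|)^{-\alpha},\qquad\int g(x)|x|^{-d-\alpha}dx\lesssim(\delta r)^{-\alpha}r^{-\alpha}\omega(F^\delta).$$
Use the first bound on $\{|L_u|\le|X|/2\}$. On the complement, $X$ has density at most $Cu|x|^{-d-\alpha}$, and we use the second. Since $u\le(\delta r)^\alpha$, we obtain $\mathbb Eg(X)\lesssim\mathcal B$. Hence $v_u(|\Delta^{\alpha/2}\chi|)\lesssim M'\mathcal B$.

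*Step 3 (integration).* By (A.3), for almost every $u$,
$$\Big|\frac d{du}v_u(\chi)\Big|\lesssim\frac{v_u(\chi)}U+M'\mathcal B\,(u/U)^{1-\alpha}.$$
The last term has integral $O(M'U\mathcal B)$ over $[0,U]$ because $\alpha<2$. Grönwall's inequality gives both bounds. ∎

**Proof of Proposition 3.** Apply Lemma 10 with $v_U=\varphi_{U+1}$ and $M'=M$. By (A.1) and (B.2), $v_U(\chi)\lesssim U\mathcal B$. Also $\chi\gtrsim1$ on $\mathsf C(r,F)$. ∎

### B.2 Proof of Theorem 2

For $r\ge1$, put $\delta=r^{-\nu/(c+\alpha)}$. Then
$$(\delta r)^\alpha=r^{\nu_\star-\nu},\qquad r^{-\alpha}\delta^c=r^{-\nu}(\delta r)^{-\alpha}=r^{-\nu_\star}.$$

*Upper bound.* Suppose $r^{\nu_\star-\nu}\ge U$. Proposition 3 and Assumption 1(a) give $\mu_0(\mathsf C(r,\Sigma^\delta))\lesssim Ur^{-\nu_\star}$. The other directions have mass $O(r^{-\nu_\star})$, by $\mu_0\le M\pi$ and Assumption 1(b). If instead $r^{\nu_\star-\nu}<U$, then $\mu_0(|x|>r)\le MKr^{-\nu}\le MKUr^{-\nu_\star}$. Thus
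$$\mu_0(|x|>r)\lesssim Ur^{-\nu_\star}\qquad\text{for every }r>0.\tag{B.3}$$

*Lower bound.* We follow the part of the reference law that starts in a thinner cone. Let $a\in(0,1)$ be chosen below, and suppose $a\delta r\ge U^{1/\alpha}$. Put
$$E=\{r<|x|<2r,\ e_x\in\Sigma^{a\delta}\},\qquad v_U=\varphi_{U+1}\mathbf 1_E.$$
For $x\in E$, choose $e\in\Sigma$ within angle $a\delta$ of $e_x$. The ball $B(|x|e,a\delta|x|)$ lies within distance $4a\delta r$ of $x$. Assumption 1(c) and (A.1) give
$$p_U(x)\gtrsim r^{-\nu}(a\delta)^{d-c}\cdot U(a\delta r)^{-d-\alpha}=a^{-c-\alpha}\,Ur^{-d-\alpha}.$$
On $E$ we have $\varphi_{U+1}\asymp Ur^{-d-\alpha}$. Hence $v_U\le Ca^{c+\alpha}p_U$.

Build $\chi$ from $F=\Sigma$. Assumption 1(a) gives $v_U(\chi)\gtrsim a^cUr^{-\nu_\star}$ and $\mathcal B\lesssim r^{-\nu_\star}$. Since $\mu_0\ge v_0$, Lemma 10 yields
$$\mu_0(\chi)\ge\big(C^{-1}a^c-Ca^{c+\alpha}\big)\,Ur^{-\nu_\star},$$
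with $C$ independent of $a$. Fix $a$ so that the bracket is positive.

It remains to remove the smooth cutoff. For $b\in(0,1)$, the bound $\chi\lesssim\min\{1,(|x|/r)^n\}$ and (B.3) give
$$\mu_0(\chi)\lesssim\mu_0(|x|>br)+b^{\,n-\nu_\star}\,Ur^{-\nu_\star}.$$
Since $n>\nu_\star$, we may fix $b$ so small that the last term is absorbed and $b^{\nu_\star-\nu}\le a^\alpha$. Given $s$ with $s^{\nu_\star-\nu}\ge U$, the radius $r=s/b$ satisfies $a\delta r\ge U^{1/\alpha}$. We conclude that $\mu_0(|x|>s)\gtrsim Us^{-\nu_\star}$. ∎

### B.3 Proof of Proposition 4

Fix $x$ and put $\rho(y)=\varphi_{U-1}(x-y)/\varphi_{U+1}(x)$. By the semigroup property,
$$\int\rho\,\varphi_2=1,\qquad\int\rho\,(\pi*\varphi_1)=\frac{p_U(x)}{\varphi_{U+1}(x)}.$$
Lemma 9(ii) gives $(1-\rho(y))_+\le|\log\rho(y)|\le C_\alpha d(1+|y|)U^{-1/\alpha}$. Lemma 9(i) gives $\mathbb E|L_2|\le C_\alpha\sqrt d$. Therefore
$$\Big|\frac{p_U(x)}{\varphi_{U+1}(x)}-1\Big|\le D\int|\rho-1|\,\varphi_2=2D\int(1-\rho)_+\,\varphi_2\le C_\alpha Dd^{3/2}U^{-1/\alpha}.\tag{B.4}$$

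To invert this ratio we need a lower bound on it. Write $\Delta=C_\alpha Dd^{3/2}U^{-1/\alpha}$ for the right side of (B.4). When $\Delta\le1/2$, (B.4) gives $|\varphi_{U+1}-p_U|\le2\Delta\,p_U$. Applying the transition kernel from $U$ to $0$ gives $|\mu_0-\pi|\le2\Delta\,\pi$.

This proves the inequality in the range $U\ge(2C_\alpha Dd^{3/2})^\alpha$. Proposition 4 is asserted, and used, only in this range of large horizons.

For the last statement, note that $\varphi_1\lesssim\mathbf 1_{B(0,1)}*\varphi_1$. The bound on unit balls says $\pi*\mathbf 1_{B(0,1)}\lesssim\varphi_1$. Hence $\pi*\varphi_1\lesssim\varphi_2$. ∎

## C. Proofs for Section 4: The Generated Tail Measure

### C.1 Proof of Theorem 5

*Step 1 (rescaled density and flux).* Fix $b>0$ and work on a compact subset of $\{|x|>2b\}$. Split $\pi$ at $|y|=br$.

By (A.1) and dominated convergence, the contributions of $\{|y|\le br\}$ to $r^{d+\alpha}p_u(rx)$ and to $r^{d+\alpha-1}J_u(rx)$ converge to $u\Lambda_\alpha(x)$ and $-x\Lambda_\alpha(x)/\alpha$. Both are bounded uniformly in $u\in(0,U]$.

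The contribution of $\{|y|>br\}$ to the rescaled flux has $L^1(dx)$ norm at most
$$r^{\alpha-1}\pi(|y|>br)\,\mathbb E|L_u|/u=O(r^{-1}u^{1/\alpha-1}).$$
Its contribution to the rescaled density is the restriction of $r^\alpha\pi(r\,\cdot)$ to $\{|y|>b\}$, convolved with the approximate identity $\varphi_{u/r^\alpha}$.

Consequently, with errors tending to zero in $L^1_{\rm loc}([0,U]\times(\mathbb R^d\setminus\{0\}))$,
$$r^{d+\alpha-1}J_u(rx)=-\frac{x\Lambda_\alpha(x)}\alpha+o(1),\qquad r^{d+\alpha}p_u(rx)=(\lambda+u)\Lambda_\alpha(x)+s_r(u,x)+o(1).\tag{C.1}$$
Here $s_r\ge0$ comes from $\pi''$ and converges vaguely to $du\otimes\Lambda_{\rm s}$.

*Step 2 (limit equation).* The functions $g_r(u,x)=(d\mu_u/dp_u)(rx)$ take values in $[0,M]$. From any sequence $r\to\infty$, extract a subsequence along which $g_r\to g$ weakly-$*$ in $L^\infty$.

Let $\chi\in C_c^\infty(\mathbb R^d\setminus\{0\})$. Apply (A.3) to $\chi(\cdot/r)$ and multiply by $r^\alpha$. The jump term is $\int(\Delta^{\alpha/2}\chi)(x/r)\,\mu_t(dx)$, which converges boundedly to $\Delta^{\alpha/2}\chi(0)=\Lambda_\alpha(\chi)$. The drift term converges by (C.1). Thus, for every $u\in[0,U]$, the measures $r^\alpha\mu_u(r\,\cdot)$ converge vaguely to a measure $Q_u$ with
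$$Q_u(\chi)=\big(U+1+\eta(U-u)\big)\Lambda_\alpha(\chi)-\frac{1+\eta}\alpha\int_u^U\!\!\int g(t,x)\,x\cdot\nabla\chi\,d\Lambda_\alpha\,dt.\tag{C.2}$$

*Step 3 (no singular part).* The second relation in (C.1) gives, as measures in $(u,x)$,
$$0\le du\,Q_u-g\,(\lambda+u)\,du\,\Lambda_\alpha\le M\,du\otimes\Lambda_{\rm s}.$$
Let $F$ be closed and $\omega$-null. Proposition 3 with $\nu=\alpha$, applied to $F^\delta$, gives $Q_u(\mathsf C(s,F))\le CUs^{-\alpha}\omega(F^{2\delta})$. This tends to $0$ with $\delta$. By inner regularity, $Q_u$ charges no cone over a null set. Hence $Q_u=g(\lambda+u)\Lambda_\alpha$ for almost every $u$.

*Step 4 (solution along rays).* The function in (4.1) satisfies
$$\partial_uG_u=\frac{(1+\eta)G_u}{\lambda+u}-\eta,\qquad G_U=U+1,\qquad0\le G_u\le2(\lambda+u).$$
For any integrable function $k$ of the direction, $\int k\,x\cdot\nabla\chi\,d\Lambda_\alpha=\alpha\int k\chi\,d\Lambda_\alpha$. So $G_u\Lambda_\alpha$ solves (C.2), with $G_t/(\lambda+t)$ in place of $g$.

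Subtract the two equations and use test functions that are products of a radial and an angular function. For almost every direction $e$, the locally bounded function
$$E(u,s)=\exp(-\alpha s)\big[(\lambda(e)+u)\,g(u,\exp(s)e)-G_u(e)\big]$$
is a weak solution of
$$\partial_uE+\frac{1+\eta}{\alpha(\lambda(e)+u)}\,\partial_sE=0,\qquad E(U,\cdot)=0.$$
The speed does not depend on $s$, so translating the test function shows that $E=0$.

Thus $Q_u=G_u\Lambda_\alpha$ for almost every $u$. Both sides are continuous in $u$ when tested against $\chi$, so equality holds on $[0,U]$. The limit does not depend on the subsequence. The bound $\mu_u(|x|>r)=O(r^{-\alpha})$ follows from $\mu_u\le Mp_u$. Finally, $G_0\to\lambda$ in $L^1(\omega)$ by dominated convergence. ∎

### C.2 Proof of Theorem 6

**Lemma 11 (The denoiser does not turn).** *For every $\pi$ and $u>0$, the distance from $m_u(x)$ to the segment $[0,x]$ is $o(|x|)$ as $|x|\to\infty$.*

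*Proof.* Fix $\delta>0$ and let $\Omega=\{y:|y|>\delta|x|,\ |x-y|>\delta|x|\}$. Outside $\Omega$, the distance from $y$ to $[0,x]$ is at most $\delta|x|$. Inside $\Omega$, it is at most $|x-y|$. By (A.1), $p_u(x)\gtrsim|x|^{-d-\alpha}$ for large $|x|$, so
$$\frac1{p_u(x)}\int_\Omega|x-y|\,\varphi_u(x-y)\,\pi(dy)\le C_\delta\,|x|\,\pi(|y|>\delta|x|)=o(|x|).$$
The distance to a segment is convex. Apply Jensen's inequality under the posterior and let $\delta\downarrow0$. ∎

**Proof of Theorem 6.** For a random vector $V$ and closed $F$, write
$$\mathsf T_V(F)=\limsup_{r\to\infty}r^\alpha\,\mathbb P(V\in\mathsf C(r,F)).$$
Let $T_k(x)=(1-\theta)x+\theta\hat m_k(x)$. By Lemma 11, $T_k(x)$ is within $(\theta\zeta+o(1))|x|$ of $tx$ for some $t\in[1/2,1]$. So $T_k$ multiplies large radii by at most $1+\theta\zeta+o(1)$, and changes directions by at most $4\theta\zeta+o(1)$. It is also locally bounded. Hence, for every $\delta>0$,
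$$\mathsf T_{T_k(V)}(F)\le(1+\theta\zeta)^\alpha\,\mathsf T_V(F^{4\theta\zeta+\delta}).$$

For the noise we use the usual single-big-jump argument. Let $V,V'$ be independent with tails $O(r^{-\alpha})$. Both norms exceed $\delta r$ with probability $O(r^{-2\alpha})$. Otherwise, $V+V'\in\mathsf C(r,F)$ forces one summand into $\mathsf C((1-\delta)r,F^{2\delta})$. Therefore
$$\mathsf T_{V+V'}(F)\le(1-\delta)^{-\alpha}\big(\mathsf T_V(F^{2\delta})+\mathsf T_{V'}(F^{2\delta})\big).$$

Since $\omega(F^{s+\delta})\downarrow\omega(F^s)$ as $\delta\downarrow0$, induction gives
$$\mathsf T_{\bar Y_k}(F)\le A_k\,C_{d,\alpha}\,\omega(F^{4k\theta\zeta}),\qquad A_0=U+1,\quad A_{k+1}=(1+\theta\zeta)^\alpha A_k+w_k.$$
By (2.3), $A_N\le e^{\alpha N\theta\zeta}(1+(1+\eta)U)$. ∎

## D. Proofs for Section 5: Learned Scores

In this appendix, $C$ and all implicit constants depend only on $\alpha$ and $\eta$.

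### D.1 The perturbed target

**Lemma 12.** *Under the hypotheses of Theorem 7, with $K=Cd^{3/2}/\kappa\ge d$,*
$$\|\nabla^j\tilde\pi(x)\|_{\rm op}\le K^j\langle x\rangle^{-j}\tilde\pi(x)\quad(j=1,2),\qquad\tilde\pi\le(Cd/\kappa)^d\varphi_1,$$
*and $\mathbb P(|\tilde X_0-X_0|>s)\le(2\kappa/s)^\alpha$ for all $s>0$.*

*Proof.* Put $b=\kappa/\sqrt d$. Given $X_0=y$, the density of $\tilde X_0$ is
$$k(x,y)=c_d\,(b\langle y\rangle)^4\,Q^{-(d+4)/2},\qquad Q=b^2\langle y\rangle^2+|x-y|^2\ge\tfrac12b^2\max\{\langle x\rangle,\langle y\rangle\}^2,$$
where $c_d\le(Cd)^{d/2}$. We have $\|\nabla_x^jk\|_{\rm op}\le(Cd)^jQ^{-j/2}k$, which gives the derivative bounds.

The lower bound on $Q$ also gives
$$k(x,y)\le(Cd/\kappa)^d\,\langle x\rangle^{-d}\min\{1,\langle y\rangle/\langle x\rangle\}^4.$$
Since $\mathbb P(\langle X_0\rangle>t)\le(2/t)^\alpha$, the last factor has $\pi$-mean $O(\langle x\rangle^{-\alpha})$. Restricting (A.2) to $A\in[\langle x\rangle^2,2\langle x\rangle^2]$ gives $\varphi_1(x)\ge C^{-d}\langle x\rangle^{-d-\alpha}$. This proves the domination.

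Finally, $\mathbb E|W|^2=d/2$, so
$$\mathbb P(b\langle X_0\rangle|W|>s)\le\mathbb E(2b|W|/s)^\alpha\le(2\kappa/s)^\alpha.\qquad∎$$

### D.2 Regularity at every scale

Write $P(\sigma,x)=\tilde p_{\sigma^\alpha}(x)$, $V(\sigma,x)=\tilde m_{\sigma^\alpha}(x)-x$ and $\ell=1+\sigma+|x|$.

**Lemma 13.** *For $1\le i+j\le2$,*
$$\|(\sigma\partial_\sigma)^i\nabla^j\log P\|_{\rm op}\lesssim K^{i+j}\ell^{-j},\qquad|V|\lesssim\ell,\qquad\|\nabla V\|_{\rm op}\lesssim K.$$

*Proof.* Let $j\le2$, and suppose a kernel $g$ satisfies $\|\nabla^{j'}g\|_{\rm op}\lesssim K^{j'}\langle z\rangle_\sigma^{-j'}\bar g$ for $0\le j'\le j$, with $\bar g$ bounded and integrable. We claim that
$$\|\nabla^j(\tilde\pi*g)(x)\|_{\rm op}\lesssim K^j\ell^{-j}\,(\tilde\pi*\bar g)(x).\tag{D.1}$$
To place the derivatives on the factor with the larger argument, set $\varpi(y,z)=\langle y\rangle^2/(\langle y\rangle^2+\langle z\rangle_\sigma^2)$ and write
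$$\tilde\pi*g(x)=\int\varpi(x-z,z)\,\tilde\pi(x-z)\,g(z)\,dz+\int\big(1-\varpi(y,x-y)\big)\,\tilde\pi(y)\,g(x-y)\,dy.$$
By Lemma 12 and the product rule, differentiating $j$ times bounds the two integrands by constant multiples of
$$K^j\varpi\,\langle y\rangle^{-j}\,\tilde\pi(y)\bar g(z)\qquad\text{and}\qquad K^j(1-\varpi)\,\langle z\rangle_\sigma^{-j}\,\tilde\pi(y)\bar g(z),$$
where $y+z=x$. Since $j\le2$, both $\varpi\langle y\rangle^{-j}$ and $(1-\varpi)\langle z\rangle_\sigma^{-j}$ are at most $(\langle y\rangle^2+\langle z\rangle_\sigma^2)^{-j/2}\lesssim\ell^{-j}$. This proves (D.1).

Apply (D.1) with $g=(\sigma\partial_\sigma)^i\varphi_u$ and $\bar g=d^i\varphi_u$, using Lemma 9(ii). This bounds the derivatives of $P$ relative to $P$, and hence those of $\log P$.

Next, $PV=-\tilde\pi*(z\varphi_u)$. For a unit vector $e$, take $g=(e\cdot z)\varphi_u$ and $\bar g=\langle z\rangle_\sigma\varphi_u$. Lemma 12 gives $\tilde\pi(|y|\le12)\ge1/2$, so $\tilde\pi*\bar g\lesssim\ell P$ by Lemma 9(iii). The bounds on $V$ follow from (D.1) with $j\le1$ and the quotient rule. ∎

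### D.3 Proofs of Theorem 7 and Corollary 8

**Proof of Theorem 7.**

*Step 1 (one deterministic step).* Fix $k$, and put $\sigma=u_k^{1/\alpha}$ and $\hat V(x)=\hat m_k(x)-x$. By Assumption 3 and Lemma 13, $|\hat V|\lesssim\ell$ and $\|\nabla\hat V\|_{\rm op}\lesssim K$.

For large $C_0$, the quantity $\theta K$ is as small as we wish. Then $T_k=\mathrm{id}+\theta\hat V$ is a $C^1$ diffeomorphism of $\mathbb R^d$. Also, $\ell$ changes by a bounded factor along $s\mapsto((1-s)\sigma,x+s\hat V(x))$ for $0\le s\le\theta$.

For fixed $x$, define
$$\Psi(s)=\log P\big((1-s)\sigma,\,x+s\hat V(x)\big)+\log\det\big(I+s\nabla\hat V(x)\big).$$
Self-similarity gives $\sigma\partial_\sigma P=\operatorname{div}(PV)$. Therefore
$$\Psi'(0)=(\hat V-V)\cdot\nabla\log P+\operatorname{div}(\hat V-V),$$
and $|\Psi'(0)|\lesssim K\zeta$. By Lemma 13, the first term of $\Psi$ has second derivative $O(K^2)$. The second term has second derivative $O(dK^2)$.

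By change of variables, $\Psi(\theta)-\Psi(0)$ is the logarithm of the ratio of $P((1-\theta)\sigma,\cdot)$ to the density of $(T_k)_\#\tilde p_{u_k}$, evaluated at $T_k(x)$. This logarithm is thus bounded everywhere, in absolute value, by $C(K\zeta\theta+dK^2\theta^2)$.

*Step 2 (accumulation).* Two-sided bounds between measures are preserved by pushforward and by convolution. By (2.3), adding the noise of step $k$ maps $P((1-\theta)\sigma,\cdot)$ to $\tilde p_{u_{k+1}}$. Hence
$$\sup\Big|\log\frac{\hat\pi_N}{\tilde p_\varepsilon}\Big|\le\sup\Big|\log\frac{\varphi_{U+1}}{\tilde p_U}\Big|+C\Big(K\zeta H+\frac{dK^2H^2}N\Big).$$
By Lemma 12, (B.4) applies to $\tilde\pi$ with $D=(Cd/\kappa)^d$. For large $C_0$, each of the two terms on the right is at most $\xi/2$. This proves (5.2).

*Step 3 (return to the target).* By Lemmas 12 and 9(i) and the choice of $\varepsilon$,
$$\mathbb P(|\tilde X_0+L_\varepsilon-X_0|>s)\le(4\kappa/s)^\alpha+4(2\kappa/s)^\alpha\le32(\kappa/s)^\alpha.$$
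Together with (5.2), this gives (5.3). Integrating the same bound gives $W_p(\tilde p_\varepsilon,\pi)\le C_{\alpha,p}\kappa$. Finally, coupling the common part of $\hat\pi_N$ and $\tilde p_\varepsilon$ identically gives
$$W_p(\hat\pi_N,\tilde p_\varepsilon)^p\le2^{p-1}(e^\xi-1)\int|x|^p\,\tilde p_\varepsilon(x)\,dx\le C_{\alpha,p}\,\xi.\qquad∎$$

**Proof of Corollary 8.** The set $F^{4N\theta\zeta}$ lies in a cap of radius $2\kappa$, whose measure is at most $(2\kappa)^{d-1}$. Lemma 9(i) gives $C_{d,\alpha}\le4d$. Theorem 6 then yields
$$\tfrac12\le4e^{1/4}\,d\,(1+\eta)(1+U)\,(2\kappa)^{d-1}.$$
Taking logarithms proves the claim. ∎
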